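\documentclass[reqno,centertags,12pt]{amsart}
\usepackage[letterpaper,margin=1.1in]{geometry}
\usepackage{amsmath,amsthm,amssymb,enumerate}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem*{remarks}{Remarks}
\numberwithin{equation}{section}

\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}
\DeclareMathOperator{\Pf}{Pf}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Res}{Res}
\newcommand{\bbR}{\mathbb{R}}
\newcommand{\bbC}{\mathbb{C}}
\newcommand{\bbH}{\mathbb{H}}
\newcommand{\bbE}{\mathbb{E}}
\newcommand{\bbP}{\mathbb{P}}
\newcommand{\calE}{\mathcal{E}}
\newcommand{\calV}{\mathcal{V}}
\newcommand{\calN}{\mathcal{N}}
\newcommand{\bfm}{\mathbf{m}}
\newcommand{\inn}{\mathrm{in}}
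\newcommand{\out}{\mathrm{out}}
\newcommand{\dd}{d^{\times}\!}
\newcommand{\lla}{\langle\!\langle}
\newcommand{\rra}{\rangle\!\rangle}

\begin{document}
\title[Non-Hermitian perturbations of the chiral GUE]{Pfaffian limits for finite rank non-Hermitian perturbations of the chiral GUE, and power series with GUE coefficients}
\author{Claude}
\date{Autonomous unpublished manuscript}
\keywords{Random matrices, chiral ensembles, resonances, Pfaffian point processes, random analytic functions}

\begin{abstract}
We compute all correlation functions of the hard edge limit of the chiral Gaussian unitary ensemble under block diagonal dissipative perturbations of any fixed rank, with arbitrary coupling constants and any fixed number of zero modes. The limit is a Pfaffian point process whose kernel is an explicit double contour integral. As a consequence, the zeros of $\det\sum_{k\ge0}G_kz^k$, with independent GUE coefficients $G_k$ of any size, form an explicit Pfaffian point process.
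\end{abstract}

\maketitle

\section{Introduction}

Consider an $m\times n$ matrix $X$ of independent standard complex Gaussians, $\bbE|X_{11}|^2=1$, and deterministic positive semi-definite matrices $\Gamma_+$, $\Gamma_-$ of sizes $m$, $n$ and ranks $r_+$, $r_-$. Then
\begin{equation}\label{eq:H}
\widetilde H=\begin{pmatrix} i\Gamma_+& X\\ X^*& i\Gamma_-\end{pmatrix}
\end{equation}
is a dissipative perturbation of the chiral Gaussian unitary ensemble (chGUE). It models a chaotic system with chiral symmetry and $r=r_++r_-$ open channels. Its eigenvalues $z_j$, the resonances, lie in the closed upper half-plane and are symmetric about the imaginary axis. For $r=1$ their joint distribution was found by Alpan--Kozhan~\cite{AK}, for every Dyson index $\beta$.

In this paper we determine, for every $r\ge1$, the limiting statistics of the resonances near the origin, where the chiral symmetry is felt. Write the non-zero eigenvalues of $\Gamma_\pm$ as $\sqrt n\,\gamma_c$, $c\in I_\pm$. We keep $\nu=m-n$, the ranks $r_\pm$ and the couplings $\gamma_c>0$ fixed, let $n\to\infty$, and study the points
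\begin{equation}\label{eq:zeta}
\zeta_j=-2i\sqrt n\,z_j\qquad\text{in }\ \bbH=\{\zeta:\Re\zeta>0\}.
\end{equation}
Real $\zeta_j$'s correspond to purely imaginary resonances.

The main results are Theorems~\ref{th:main} and~\ref{th:series}. By Theorem~\ref{th:main}, the points \eqref{eq:zeta} converge in distribution to a Pfaffian point process. Its kernel is a double contour integral, and all parameters enter through one Laurent polynomial,
\begin{equation}\label{eq:phi}
\varphi(u)=u^{-\nu}\prod_{c\in I_+}(1-\gamma_cu)\prod_{c\in I_-}(1-\gamma_c/u).
\end{equation}
Theorem~\ref{th:series} comes from the case $\varphi(u)=(1-u)^r$, viewed far from the origin. It says that for independent $r\times r$ GUE matrices $G_k$, the zeros of $\det\sum_kG_kz^k$ in the unit disk form a Pfaffian point process, and it gives the kernel.

For $\nu=0$ and couplings $\gamma_c<1$ we also compute the mean number of real points of the limiting process (Theorem~\ref{th:count}). With equal couplings it grows like $r$ if all channels are attached to one block, and like $\sqrt r$ if they are split evenly.

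The proof has three parts. First, we show that the limit exists and is shared by a Cauchy-type model with Wishart perturbations (Section~\ref{s:models}). Second, we find the joint eigenvalue distribution of that model. A Jacobian handles the configurations that have a non-real eigenvalue (Section~\ref{s:Jac}), and a Stieltjes transform then determines the real ones (Section~\ref{s:joint}). Third, we express the correlation kernel through an integral over $U(2)$ (Section~\ref{s:corr}) and pass to the limit (Section~\ref{s:main}). We treat only $\beta=2$, and we do not consider Hermitian perturbations.

Without chiral symmetry, the corresponding problem for the GUE was solved by Fyodorov--Khoruzhenko~\cite{FK99}, and the answer is determinantal; see \cite{FS} for a survey. Time delays in open chiral systems were studied in \cite{FO,SMB}. Truncated orthogonal matrices, which describe perfectly coupled superconducting systems, are Pfaffian~\cite{KSZ}. We do not know of earlier formulas for the limiting correlation functions of \eqref{eq:H}, even for $r=1$.

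The closest solved model is the Wilson--Dirac ensemble, in which $\Gamma_\pm$ are replaced by GUE matrices of full rank. Its joint density is due to Kieburg--Verbaarschot--Zafeiropoulos~\cite{KVZ} and its Pfaffian structure to Kieburg~\cite{Kie}. Our Theorem~\ref{th:joint} has the same shape as their density, with a different proof. Expressing the kernel through two characteristic polynomials is an idea used there as well.

The zeros of a power series with i.i.d.\ complex Gaussian coefficients are determinantal (Peres--Vir\'ag~\cite{PV}). For real coefficients they are Pfaffian (Forrester~\cite{For10}, Matsumoto--Shirai~\cite{MS}); this is the case $r=1$ of Theorem~\ref{th:series}. Krishnapur~\cite{Kri} extended the first result to complex Ginibre coefficients and suggested looking at Hermitian ones. We follow him in obtaining the power series as a limit of a matrix model.

\section{Matrix models}\label{s:models}

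Throughout, $N=m+n$, $\Delta(x)=\prod_{i<j}(x_j-x_i)$, and for $A,B\ge0$
\[
M(A,B,X)=\begin{pmatrix}A&X\\-X^*&B\end{pmatrix},\qquad \widehat X=M(0,0,X).
\]
Since $-iX$ has the law of $X$, the points \eqref{eq:zeta} are distributed as the eigenvalues of $2\sqrt n\,M(\Gamma_+,\Gamma_-,X)$. Point processes are taken in the open set $\bbH$, with the vague topology.

\subsection{The limiting point process}
Let $0<\lambda_1<\lambda_2<\cdots$ be the square roots of the points of the Bessel process with parameter $|\nu|$. Call a sequence of random $m\times n$ matrices $Y$, with singular values $\lambda_{1,n}\le\lambda_{2,n}\le\cdots$, \emph{admissible} if
\begin{enumerate}[(a)]
\item $(\lambda_{j,n})_{j\le J}\to(\lambda_j)_{j\le J}$ in distribution for every $J$;
\item $\lim_{J\to\infty}\limsup_{n\to\infty}\bbP\big(\sum_{j>J}\lambda_{j,n}^{-2}>\varepsilon\big)=0$ for every $\varepsilon>0$.
\end{enumerate}
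Let $R$ be the even one of the numbers $N$, $N+1$.

\begin{lemma}\label{l:adm}
The following are admissible:
\begin{enumerate}[$(i)$]
\item $Y=2\sqrt n\,X$ with $X$ Gaussian;
\item $Y$ with density proportional to $\det(1+YY^*/R^2)^{-N}$;
\item $Y=2\sqrt n\,X$, where $m=n$ and the real and imaginary parts of the entries of $X$ are i.i.d., with a fixed law that has a bounded density, mean $0$, variance $1/2$ and all moments finite.
\end{enumerate}
\end{lemma}

\begin{proof}
In $(i)$ and $(ii)$ the numbers $s_j=\lambda_{j,n}^2$ have density proportional to $\Delta(s)^2\prod s_j^{|\nu|}e^{-V(s_j)}$, with $V(s)=s/(4n)$ or $V(s)=N\log(1+s/R^2)$. The first is a Laguerre ensemble. In the second, $s_j/(R^2+s_j)$ form the Jacobi ensemble with weight $x^{|\nu|}$ on $[0,1]$. So (a) is classical~\cite{ForBook}. Let $S=\sum_j(s_j+y)^{-1}$ with $y>0$. Integration by parts along the vector field $\sum_j\frac{s_j}{s_j+y}\partial_j$ gives
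\[
\bbE\big(yS^2+|\nu|S\big)=\bbE\sum_j\frac{s_jV'(s_j)}{s_j+y}\le1,
\]
so $\bbE S\le y^{-1/2}$. The sum in (b) is at most $2S$ when $s_J\ge y$. By (a), this event has probability close to $1$ for large $J$, and (b) follows.

In $(iii)$, (a) is the theorem of Tao--Vu~\cite{TV} that the $J$ smallest singular values have the same joint limit as in the Gaussian case. Delete $J$ rows of $X$ to get $X'$. By interlacing, the sum in (b) is at most $(4n)^{-1}\tr(X'X'^*)^{-1}=(4n)^{-1}\sum_id_i^{-2}$, where $d_i$ is the distance from the $i$-th row of $X'$ to the span of the others. By Rudelson--Vershynin~\cite{RV}, the projection of a row on a subspace of real dimension $d$ has density at most $C^d$. With $d=2J+2$ this gives $\bbE d_i^{-2}\le C'/J$, which proves (b).
\end{proof}

Let $a_j\in\bbC^{r_+}$ and $b_j\in\bbC^{r_-}$ be standard Gaussian vectors. Let $o_1,\dots,o_{|\nu|}$ be standard Gaussian vectors in $\bbC^{r_+}\oplus0$ if $\nu>0$, and in $0\oplus\bbC^{r_-}$ if $\nu<0$. Take all of them independent of each other and of $(\lambda_j)$, and define
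\begin{equation}\label{eq:m}
\bfm(\zeta)=\frac2\zeta\sum_{j=1}^{|\nu|}o_jo_j^*+\sum_{j\ge1}\frac{2}{\zeta^2+\lambda_j^2}
\begin{pmatrix}\zeta a_ja_j^*&\lambda_ja_jb_j^*\\-\lambda_jb_ja_j^*&\zeta b_jb_j^*\end{pmatrix}.
\end{equation}
For bounded $\zeta$ and large $\lambda_J$, the terms with $j>J$ add up to
\begin{equation}\label{eq:tail}
\sum_{j>J}\frac2{\lambda_j}\begin{pmatrix}0&a_jb_j^*\\-b_ja_j^*&0\end{pmatrix}
+O\Big(\sum_{j>J}\frac{|a_j|^2+|b_j|^2}{\lambda_j^2}\Big).
\end{equation}
Given $(\lambda_j)$, the first sum has independent centered terms, and $\sum\lambda_j^{-2}<\infty$. So almost surely \eqref{eq:m} converges locally uniformly to a meromorphic function on $\bbC$. Put $\boldsymbol\gamma=\diag(\gamma_c)$. The function $\det(1-\boldsymbol\gamma\bfm(\zeta))$ is not identically zero, since $\bfm+\bfm^*\le0$ for $\Re\zeta<0$. Denote by $\Xi$ the point process of its zeros in $\bbH$. By Hurwitz's theorem, the law of $\Xi$ is continuous in the $\gamma_c$'s.

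The next statement is a convergence argument for spectral measures, in the spirit of~\cite{KK}.

\begin{proposition}\label{p:limit}
Let $Y$ be admissible. Let $G=G_+\oplus G_-$, where $G_\pm$ are independent standard Gaussian matrices of sizes $m\times r_+$ and $n\times r_-$, independent of $Y$. Let $C_n(\zeta)$ be random rational $r\times r$ matrix functions that converge to $\boldsymbol\gamma$ locally uniformly, in probability. Then the zeros of $\det(\zeta-\widehat Y-2GC_n(\zeta)G^*)$ converge in distribution to $\Xi$. In particular, so do the points \eqref{eq:zeta}.
\end{proposition}

\begin{proof}
The zeros in $\bbH$ are those of $\det(1-C_n\bfm_n)$, where $\bfm_n=2G^*(\zeta-\widehat Y)^{-1}G$. By the singular value decomposition, $\bfm_n$ is distributed as \eqref{eq:m} with $\lambda_{j,n}$ in place of $\lambda_j$. Now (a), (b) and \eqref{eq:tail} give $\bfm_n\to\bfm$ in distribution, locally uniformly in $\bbH$, and Hurwitz's theorem applies.

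For the last claim, conjugate the two blocks by independent Haar unitary matrices. This preserves the law of $X$. It turns $2\sqrt n\,(\Gamma_+\oplus\Gamma_-)$ into $2GC_nG^*$ with $C_n=n(G^*G)^{-1/2}\boldsymbol\gamma(G^*G)^{-1/2}\to\boldsymbol\gamma$.
\end{proof}

\subsection{Moving a channel between the blocks}

\begin{proposition}\label{p:dual}
The law of $\Xi$ is unchanged by the following operations:
\begin{enumerate}[$(i)$]
\item exchanging $I_+$ with $I_-$ and $\nu$ with $-\nu$, which replaces $\varphi(u)$ by $\varphi(1/u)$;
\item moving $c$ from $I_\pm$ to $I_\mp$ while replacing $\gamma_c$ by $1/\gamma_c$ and $\nu$ by $\nu\mp1$, which multiplies $\varphi$ by a constant.
\end{enumerate}
\end{proposition}

\begin{proof}
For $(i)$, exchange the blocks. For $(ii)$ we may then assume that $c\in I_+$, and that $\Gamma_+$ is diagonal with first entry $\sqrt n\,\gamma_c$. Let $\xi^*$ be the first row of $X$. Let $M'$ be $M=2\sqrt n\,M(\Gamma_+,\Gamma_-,X)$ without its first row and column. The Schur complement formula gives
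\[
\det(\zeta-M)=(\zeta-2n\gamma_c)\det\Big(\zeta-M'-\frac{2}{\gamma_c-\zeta/(2n)}\,(0\oplus\xi\xi^*)\Big).
\]
Conjugate as above and apply Proposition~\ref{p:limit}, with $\xi$ as a new column of $G_-$.
\end{proof}

\subsection{A Cauchy model}\label{ss:Cauchy}
From here until Section~\ref{s:main} we assume that $\nu\ge0$ and $0<\gamma_c<1$. Put
\[
g_c=\frac{(1-\gamma_c)^2}{2\gamma_c},\qquad f_\pm(t)=\prod_{c\in I_\pm}\frac{g_c}{t+g_c},\qquad f=f_+f_- .
\]
Let $W_+$, $W_-$ be $m\times r_+$ and $n\times r_-$ matrices with independent centered complex Gaussian entries, of variance $1/g_c$ in column $c$. Let $\bbP_{m,n}$ be the law of $(A,B)=(W_+W_+^*,W_-W_-^*)$. Then $\bbE e^{-\tr SA}=\det f_+(S)$ for $S\ge0$, and similarly for $B$. Denote by $p_+$, $p_-$, $p$ the densities on $(0,\infty)$ of $A_{11}$, $B_{11}$, $A_{11}+B_{11}$, with $p_\pm=0$ if $r_\pm=0$.

On the matrices $M=M(A,B,X)$ consider the infinite measure
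\begin{equation}\label{eq:mu}
d\mu_{m,n}=\pi^{-mn}\prod_{j<m}j!\prod_{j<n}j!\;d\bbP_{m,n}(A,B)\,dX,
\end{equation}
where $dX$ is Lebesgue measure. The \emph{Cauchy model} is the probability measure proportional to $\det(1+M/R)^{-N}d\mu_{m,n}$. It is well defined: for $a>0$, Schur complements show that $\det(a+M)$ is increasing in $A$ and in $B$, so
\begin{equation}\label{eq:dom}
\det(1+M/a)\ge\det(1+XX^*/a^2),
\end{equation}
and the power $-N$ of the right-hand side is integrable.

\begin{proposition}\label{p:Cauchy}
The eigenvalues of the Cauchy model converge in distribution to $\Xi$.
\end{proposition}

\begin{proof}
Put $D=A\oplus B$ and $T=D(R+D)^{-1}$, and substitute $X=(1+A/R)^{1/2}Y(1+B/R)^{1/2}$. Then
\begin{equation}\label{eq:subst}
\begin{gathered}
\det(\zeta-M)=\det(1+D/R)\det\big(\zeta-(R+\zeta)T-\widehat Y\big),\\
dX=\det(1+A/R)^n\det(1+B/R)^m\,dY .
\end{gathered}
\end{equation}
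Taking $\zeta=-R$, we see that $A$, $B$, $Y$ are independent and that $Y$ is as in Lemma~\ref{l:adm}$(ii)$. The laws of $A$ and $B$ acquire the factors $\det(1+A/R)^{-m}$ and $\det(1+B/R)^{-n}$.

Let $g=\diag(g_c)_{c\in I_+}$. With this factor included, the Wishart density of $L=W_+^*W_+/R$ is
\begin{equation}\label{eq:L}
\frac{\det(Rg)^m}{\pi^{r_+(r_+-1)/2}\prod_{j=1}^{r_+}(m-j)!}\,
\det\Big(\frac{L}{1+L}\Big)^m(\det L)^{-r_+}e^{-R\tr gL}.
\end{equation}
We have $R/m\to2$. The function $\log\det\frac L{1+L}-2\tr gL$ is strictly concave, with its maximum at $\frac L{1+L}=\diag(\gamma_c)$. So $\frac{L}{1+L}\to\diag(\gamma_c)$ in probability, by Laplace's method. The same holds for $B$. By unitary invariance $(R+\zeta)T$ has the form $2GC_n(\zeta)G^*$ with $C_n\to\boldsymbol\gamma$, and Proposition~\ref{p:limit} applies.
\end{proof}

\section{Jacobians}\label{s:Jac}

Here we split off one non-real pair of eigenvalues, as Edelman~\cite{Ede} did for real matrices. Let $\bbH_+=\{z\in\bbH:\Im z>0\}$, and let $\boldsymbol\zeta$ be the unordered collection of eigenvalues of $M$.

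\begin{proposition}\label{p:Jac}
Let $m,n\ge1$ and $r_\pm\ge N$. For Borel functions $F\ge0$,
\begin{multline}\label{eq:rec}
\int\sum_{z\in\boldsymbol\zeta\cap\bbH_+}F\big(z,\boldsymbol\zeta\setminus\{z,\bar z\}\big)\,d\mu_{m,n}\\
=\int_{\bbH_+}2|z-\bar z|\,p(z+\bar z)\int F(z,\boldsymbol\zeta')\prod_j|z-\zeta'_j|^2\,d\mu_{m-1,n-1}\,d^2z .
\end{multline}
\end{proposition}

\begin{proof}
Let $\eta=1_m\oplus(-1_n)$, so that $\eta M$ is Hermitian. As $r_\pm\ge N$, the measure $\mu_{m,n}$ has a density with respect to the Lebesgue measure $dM$ of $\eta M$. This density depends only on $A,B$ and is invariant under $U(m)\times U(n)$.

A unit eigenvector $v$ with a non-real eigenvalue satisfies $v^*\eta v=0$. Such vectors form a product of two spheres of radius $2^{-1/2}$. So the lines they span form a single orbit of $U(m)\times U(n)$, of volume
\begin{equation}\label{eq:vol}
\frac{2^{1-N}}{2\pi}\cdot\frac{2\pi^m}{(m-1)!}\cdot\frac{2\pi^n}{(n-1)!}=\frac{2^{2-N}\pi^{N-1}}{(m-1)!\,(n-1)!}.
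\end{equation}
It suffices to compute the Jacobian at $v=(e_1+e_{m+1})/\sqrt2$. In the orthonormal basis formed by $v$, the $e_j$ with $j\ne1,m+1$, and $\eta v$, we have
\[
M=\begin{pmatrix}z&b^*\eta'&\tau\\ \tilde b&M'&b\\ \tilde\tau&\tilde b^*\eta'&\bar z\end{pmatrix},
\qquad dM=d^2z\,d\tau\,d\tilde\tau\,db\,d\tilde b\,dM'.
\]
Here $\tau,\tilde\tau\in\bbR$, $b,\tilde b\in\bbC^{N-2}$, and primes denote deletion of the rows and columns $1$ and $m+1$. The vector $v$ is an eigenvector exactly when $\tilde b=0$ and $\tilde\tau=0$.

Moving the eigenvector to $v+\xi+i\theta\eta v$, with $\xi\in\bbC^{N-2}$ and $\theta\in\bbR$, requires to first order that
\[
\tilde b=(z-M')\xi-i\theta b,\qquad\tilde\tau=i(z-\bar z)\theta .
\]
The Jacobian is therefore $|z-\bar z|\,|\det(z-M')|^2$.

It remains to integrate over $b$ and $\tau$. At $\tilde b=0$, $\tilde\tau=0$ we have $A_{11}=\Re z+\tau/2$ and $B_{11}=\Re z-\tau/2$. The other entries of the first columns of $A$ and $B$ are, up to sign, those of $b/\sqrt2$. So the integral over $b$ gives $2^{N-2}$ times the joint density of $A_{11},B_{11},A',B'$. These four are independent, because the rows of $W_\pm$ are. The integral over $\tau$ then gives $2p(z+\bar z)$ times the density of $\bbP_{m-1,n-1}$. Multiplying by \eqref{eq:vol} and by the constant in \eqref{eq:mu}, we obtain \eqref{eq:rec}.
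\end{proof}

\section{Joint eigenvalue distribution of the Cauchy model}\label{s:joint}

Let $\delta_\zeta$ be the functional of evaluation at $\zeta$. We use the convention $(\alpha_1\wedge\dots\wedge\alpha_N)(\phi_1,\dots,\phi_N)=\det[\alpha_j(\phi_i)]$. For $x,y>0$ put
\begin{equation}\label{eq:E}
\calE(x,y)=\sgn(y-x)\,p(x+y)-\int_x^yp_+(a)\,p_-(x+y-a)\,da ,
\end{equation}
so that $|\calE(x,y)|\le p(x+y)$. Define
\begin{gather*}
\omega=\iint_{0<x<y}\calE(x,y)\,\delta_x\wedge\delta_y\,dx\,dy+2i\int_{\bbH_+}p(z+\bar z)\,\delta_z\wedge\delta_{\bar z}\,d^2z,\\
\ell_j(\phi)=\int\phi^{(j)}(A_{11})\,d\bbP_{m,n},\qquad
\Omega_{m,n}=\frac1{n!}\,\omega^{\wedge n}\wedge\ell_0\wedge\dots\wedge\ell_{\nu-1}.
\end{gather*}
The forms $\omega$ and $\ell_j$ do not depend on $m,n$.

\begin{theorem}\label{th:joint}
Let $h$ be bounded and continuous on $\overline\bbH$, and smooth with bounded derivatives on $[0,\infty)$. Let $a>0$ and $w(\zeta)=h(\zeta)(1+\zeta/a)^{-N}$. Then
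\begin{equation}\label{eq:joint}
\int\prod_{j=1}^Nw(\zeta_j)\,d\mu_{m,n}=\Omega_{m,n}(w,\zeta w,\dots,\zeta^{N-1}w).
\end{equation}
\end{theorem}

\begin{proof}
\emph{Step 1: the case $m=n=1$.} Here $\zeta_1+\zeta_2=A+B$. Given $A$ and $B$, the product $\zeta_1\zeta_2=AB+|X|^2$ is distributed by Lebesgue measure, subject to $(A-\zeta_1)(A-\zeta_2)>0$. This constraint is void for a non-real pair. For real eigenvalues $x<y$ it says that $A\notin[x,y]$, which leads to \eqref{eq:E}. Lebesgue measure in $(\zeta_1+\zeta_2,\zeta_1\zeta_2)$ equals $(y-x)\,dx\,dy$ or $2|z-\bar z|\,d^2z$. Hence
\begin{equation}\label{eq:two}
\omega(\phi,\psi)=\int\frac{\phi(\zeta_1)\psi(\zeta_2)-\phi(\zeta_2)\psi(\zeta_1)}{\zeta_2-\zeta_1}\,d\mu_{1,1}.
\end{equation}

\emph{Step 2: reduction to $r_\pm\ge N$.} Add channels to both blocks and let their $g_c$ tend to $\infty$. The left-hand side of \eqref{eq:joint} converges, by \eqref{eq:dom} and dominated convergence. So do the values of $\ell_j$. So do the values of $\omega$, because the integrand in \eqref{eq:two} is continuous and $O(\det(1+M/a)^{-2})$.

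We may thus assume $r_\pm\ge N$, and then $\ell_j=(-1)^j\int p_+^{(j)}(x)\delta_x\,dx$. So $\Omega_{m,n}(\phi_1,\dots,\phi_N)$ is the integral of $\det[\phi_i(\zeta_j)]$ against a product measure. Multiply that measure by $\Delta(\zeta)$ and forget the order of the points. Call the result $\tilde\mu_{m,n}$. We must show that $\tilde\mu_{m,n}$ is the eigenvalue distribution of $\mu_{m,n}$. Both become finite measures after multiplication by $\prod_j(1+\zeta_j)^{-N}$.

\emph{Step 3: the Stieltjes transform.} Let $a_1,\dots,a_N>0$ be distinct. We claim that the two measures give the same integral of $\prod_{i,j}(a_i+\zeta_j)^{-1}$. By Cauchy's determinant, this means that
\begin{equation}\label{eq:St}
\Delta(a)\int\prod_i\det(a_i+M)^{-1}d\mu_{m,n}=\Omega_{m,n}(\phi_1,\dots,\phi_N),\qquad\phi_i(\zeta)=\frac1{a_i+\zeta}.
\end{equation}
As in \cite{FStr}, write $\det(a_i+M)^{-1}=\pi^{-N}\int e^{-v_i^*(a_i+M)v_i}dv_i$. Let $V$ have columns $v_i$, and let $V_+$, $V_-$ consist of its first $m$ and last $n$ rows. The average of $\prod_i\det(a_i+M)^{-1}$ over $A,B$ is
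\begin{gather*}
\pi^{-N^2}\int e^{-2i\Im\tr(XV_-V_+^*)}\,\Phi(V)\,dV,\\
\Phi(V)=e^{-\tr(\diag(a)V^*V)}\det f_+(V_+V_+^*)\det f_-(V_-V_-^*).
\end{gather*}
This is the Fourier transform of the image of $\Phi\,dV$ under $V\mapsto V_-V_+^*$, and it is integrable in $X$ by \eqref{eq:dom}. The image has a continuous density, by dominated convergence, because $\det(V_+V_+^*)^{-n}$ is integrable against a Gaussian weight. By Fourier inversion at $0$, the integral in \eqref{eq:St} equals
\[
\pi^{mn-N^2}\prod_{j<m}j!\prod_{j<n}j!\int\frac{dV_+}{\det(V_+V_+^*)^n}\int_{V_-V_+^*=0}\Phi(V)\,dV_- .
\]
In the inner integral $V_-$ is effectively an $n\times n$ matrix. Let $s_i$ and $t_j$ be the eigenvalues of $V_+V_+^*$ and $V_-V_-^*$. The radial parts of $\pi^{-mN}dV_+$ and $\pi^{-n^2}dV_-$ are
\[
\frac{\Delta(s)^2\prod s_i^n\,ds}{m!\prod_{j<m}j!\,(j+n)!}\qquad\text{and}\qquad\frac{\Delta(t)^2\,dt}{n!\prod_{j<n}j!^2}.
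\]
The matrix $V^*V$ has Haar distributed eigenvectors, and its eigenvalues are $\sigma=(s_1,t_1,\dots,s_n,t_n,s_{n+1},\dots,s_m)$. Apply the Harish-Chandra--Itzykson--Zuber formula
\begin{equation}\label{eq:HC}
\int_{U(N)}e^{-\tr(\diag(a)U\diag(\sigma)U^*)}dU=\prod_{j<N}j!\;\frac{\det[e^{-a_i\sigma_j}]}{\Delta(a)\Delta(-\sigma)} .
\end{equation}
The powers of $\pi$ and the products of factorials cancel, and the left-hand side of \eqref{eq:St} becomes
\[
\frac1{m!\,n!}\int\det[e^{-a_i\sigma_j}]\,\frac{\Delta(s)^2\Delta(t)^2}{\Delta(-\sigma)}\prod_if_+(s_i)\prod_jf_-(t_j)\,ds\,dt .
\]
The fraction is the Cauchy--Vandermonde determinant with $i$-th row
\[
\big((s_i-t_1)^{-1},\dots,(s_i-t_n)^{-1},\,1,\,-s_i,\dots,(-s_i)^{\nu-1}\big).
\]
Its $m!$ terms contribute equally. Each integral converges absolutely, since $\det[e^{-a_i\sigma_j}]$ vanishes at $s_i=t_j$. Moreover $\ell_j(\phi_i)=\int_0^\infty e^{-a_is}(-s)^jf_+(s)\,ds$. We obtain \eqref{eq:St} with $\omega$ replaced by
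\[
\omega'(\phi_i,\phi_j)=\int_0^\infty\!\!\int_0^\infty\frac{e^{-a_is-a_jt}-e^{-a_it-a_js}}{s-t}\,f_+(s)f_-(t)\,ds\,dt .
\]
The case $m=n=1$, compared with \eqref{eq:two}, shows that $\omega'=\omega$. This proves \eqref{eq:St}.

\emph{Step 4: induction on $n$, with $\nu$ fixed.} For $\boldsymbol\zeta'$ closed under conjugation, $\Delta(z,\bar z,\zeta')=(\bar z-z)\prod_j|z-\zeta'_j|^2\Delta(\zeta')$. Hence $\tilde\mu_{m,n}$ also satisfies \eqref{eq:rec}. By the induction hypothesis, the two measures agree on configurations that have a non-real point. For $n=0$ there are no such configurations.

Their difference, multiplied by $\prod(1+\zeta_j)^{-N}$, is thus a finite symmetric measure in the real variables $\xi_j=(1+\zeta_j)^{-1}\in(0,1]$. By Step 3 it annihilates
\[
\prod_{i,j}\big(1-(1-a_i)\xi_j\big)^{-1}=\sum_\lambda s_\lambda(1-a)\,s_\lambda(\xi)
\]
for $a$ near $(1,\dots,1)$. So it annihilates every Schur polynomial $s_\lambda(\xi)$, and it vanishes by the Stone--Weierstrass theorem.
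\end{proof}

\section{Correlation functions of the Cauchy model}\label{s:corr}

\subsection{Pfaffian point processes}
Equip $\mathfrak X=(0,\infty)\cup\bbH_+$ with length on $(0,\infty)$ and area on $\bbH_+$. A point process in $\bbH$ whose configurations are closed under conjugation is \emph{Pfaffian} with the $2\times2$ kernel $K$ if its restriction to $\mathfrak X$ has correlation functions
\[
\rho_j(\zeta_1,\dots,\zeta_j)=\Pf\big[K(\zeta_a,\zeta_b)\big]_{a,b=1}^j,\qquad j\ge1 .
\]
These are unchanged when $K_{11}$ is multiplied and $K_{22}$ is divided by the same constant. We call such kernels equivalent.

\begin{lemma}\label{l:closed}
Let $\Xi_n$ be Pfaffian with kernels $K_n$. Suppose that $K_n\to K$ pointwise, with a uniform bound when both arguments stay in a compact subset of $\bbH$. If $\Xi_n$ converges in distribution, then the limit is Pfaffian with kernel $K$.
\end{lemma}

\begin{proof}
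On a compact set, Hadamard's inequality gives $\rho_j\le C^jj^{j/2}$. So we may pass to the limit in the inclusion--exclusion series for the Janossy densities. The restrictions of $\Xi_n$ therefore converge in total variation to a process with the limiting correlation functions.
\end{proof}

\subsection{The kernel at finite $N$}
Write $R=2k+2$, $w(\zeta)=(1+\zeta/R)^{-R}$, and $\calV=\{Pw:\deg P<R\}$. By Theorem~\ref{th:joint}, the top degree form $\Omega_{k+1,k+1}$ does not vanish on $\calV$. For linear functionals $\alpha,\beta$ on $\calV$ put
\[
\langle\alpha,\beta\rangle=\frac{\alpha\wedge\beta\wedge\Omega_{k,k}}{\Omega_{k+1,k+1}} .
\]
In a basis of $\calV$ this equals $-\alpha^T\omega^{-1}\beta$.

If $\nu$ is odd, we add to $\ell_0,\dots,\ell_{\nu-1}$ the functional $\ell_\nu(Pw):=c_kP(-R)$, with $c_k\ne0$ to be chosen. In either case there is an even number $\nu'$ of functionals $\ell_j$. Let $Q=[\langle\ell_i,\ell_j\rangle]$. For $x>0$ and $z\in\bbH_+$ put
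\[
\epsilon_x=\int_0^\infty\calE(x,y)\,\delta_y\,dy,\qquad\epsilon_z=2i\,p(z+\bar z)\,\delta_{\bar z}.
\]
For $\alpha=\epsilon_x$ and $j<\nu$ let $\alpha^j=(-1)^jp_+^{(j)}(x)$. In all other cases let $\alpha^j=0$. Define
\begin{equation}\label{eq:border}
\lla\alpha,\beta\rra=\langle\alpha,\beta\rangle+\sum_{i,j<\nu'}\big(\alpha^i+\langle\alpha,\ell_i\rangle\big)(Q^{-1})_{ij}\big(\beta^j+\langle\beta,\ell_j\rangle\big).
\end{equation}
We set $\calE(\zeta,\zeta')=\sgn(\zeta-\zeta')=0$ unless both points are real.

\begin{proposition}\label{p:kernel}
The matrix $Q$ is invertible, and the eigenvalues of the Cauchy model in $\bbH$ are Pfaffian with kernel
\begin{equation}\label{eq:KN}
\begin{pmatrix}\lla\delta_\zeta,\delta_{\zeta'}\rra&\lla\delta_\zeta,\epsilon_{\zeta'}\rra\\
\lla\epsilon_\zeta,\delta_{\zeta'}\rra&\lla\epsilon_\zeta,\epsilon_{\zeta'}\rra-\calE(\zeta,\zeta')\end{pmatrix}.
\end{equation}
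\end{proposition}

\begin{proof}
This is the usual argument (see \cite{BS}), with a border. Let $h$ be smooth and equal to $1$ outside a compact subset of $\bbH$. Let $\theta_j$ be the coordinates on $\bbC^{\nu'}$. On $\calV\oplus\bbC^{\nu'}$ consider the form
\[
\omega_h=\omega(h\,\cdot,h\,\cdot)+\sum_{j<\nu'}\ell_j(h\,\cdot)\wedge\theta_j,
\]
where $h$ is omitted in $\ell_\nu$. The functions $P(\zeta)(1+\zeta/R)^{-N}$ with $\deg P<N$ make up $\calV$ for even $\nu$, and $\ker\ell_\nu$ for odd $\nu$. So Theorem~\ref{th:joint} gives $\Pf\omega_1\ne0$ and $\bbE\prod_jh(\zeta_j)=\Pf\omega_h/\Pf\omega_1$. Hence $Q$ is invertible. Block inversion shows that \eqref{eq:border} equals $-\tilde\alpha^T\omega_1^{-1}\tilde\beta$, where $\tilde\alpha=\alpha+\sum\alpha^j\theta_j$.

Put $\kappa(x)=h(x)-1$ and $\kappa(z)=h(z)h(\bar z)-1$. Then
\[
\omega_h=\omega_1+\int_{\mathfrak X}\kappa(\zeta)\,\delta_\zeta\wedge\tilde\epsilon_\zeta+\frac12\iint\kappa(x)\kappa(y)\,\calE(x,y)\,\delta_x\wedge\delta_y .
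\]
Now $\Pf\omega_h$ is the top degree coefficient of $\exp\omega_h$ in the exterior algebra. Expand in $\kappa$ and use Wick's formula. This gives $\sum_j\frac1{j!}\int_{\mathfrak X^j}\prod_a\kappa(\zeta_a)\Pf[K(\zeta_a,\zeta_b)]$, with $K$ as in \eqref{eq:KN}. The identity extends to bounded Borel $h$ by approximation, which identifies the correlation functions.
\end{proof}

\subsection{Products of characteristic polynomials}
We use Zirnbauer's fermionic color-flavor transformation~\cite{Zir} in the following form. Let $Y$ be a $k\times k$ matrix with density proportional to $\det(1+YY^*)^{-2k-d}$, and let $P_1,\dots,P_{2k}$ be diagonal $d\times d$ matrices. Then
\begin{equation}\label{eq:CF}
\bbE\prod_{a=1}^d\det\big(\diag((P_i)_{aa})_{i=1}^{2k}-\widehat Y\big)
=\int_{U(d)}\prod_{i\le k}\det(1+P_iU)\prod_{i>k}\det(1+P_iU^*)\,dU .
\end{equation}
This is \cite[eqs.~(3)--(4)]{FK07}, multiplied by the Gaussian factor with matrices $P_i$ and integrated over the anticommuting variables.

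Put $\dd u=du/(2\pi iu)$ and
\begin{equation}\label{eq:tq}
t(u)=1-\frac{u+u^{-1}}2,\qquad q(u,v)=\frac{v-u}{2(1-uv)},\qquad\varphi_\pm(u)=\prod_{c\in I_\pm}\frac{1-\gamma_cu}{1-\gamma_c}.
\end{equation}
Let $\varphi_0(u)=\varphi_+(u)\varphi_-(1/u)$. Since $f_\pm(t(u))^{-1}=\varphi_\pm(u)\varphi_\pm(1/u)$, we have
\begin{equation}\label{eq:WH}
\varphi_0(u)f_-(t(u))=\frac{\varphi_+(u)}{\varphi_-(u)},\qquad\varphi_0(u)f_+(t(u))=\frac{\varphi_-(1/u)}{\varphi_+(1/u)} .
\end{equation}
The first function is analytic for $|u|\le1$, and the second for $1\le|u|\le\infty$.

\begin{proposition}\label{p:avg}
Let $k\to\infty$. For a suitable choice of $c_k$, locally uniformly in $x,y\in\bbC$,
\begin{align}
\langle\delta_x,\delta_y\rangle&\to\oint\!\!\oint q(u,v)\,\varphi_0(u)\varphi_0(v)\,e^{-xt(u)-yt(v)}\,\dd u\,\dd v,\label{eq:D}\\
\langle\delta_x,\ell_\nu\rangle&\to\oint q(u,1)\,\varphi_0(u)\,e^{-xt(u)}\,\dd u\qquad(\nu\text{ odd}).\label{eq:D1}
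\end{align}
The contours are any circles centered at $0$ with $|uv|\ne1$, and $q(u,1)=1/2$. For $x,y$ within distance $1$ of $[0,\infty)$, we have $|\langle\delta_x,\delta_y\rangle|\le C|x-y|$ and $|\langle\delta_x,\ell_\nu\rangle|\le C$ uniformly in large $k$.
\end{proposition}

\begin{proof}
Evaluate the forms on the basis $\zeta^jw$. Theorem~\ref{th:joint} gives
\begin{equation}\label{eq:chichi}
\langle\delta_x,\delta_y\rangle=(y-x)w(x)w(y)\,\frac{\int\det(x-M)\det(y-M)\det(1+M/R)^{-R}\,d\mu_{k,k}}{\int\det(1+M/R)^{-R}\,d\mu_{k+1,k+1}} .
\end{equation}
Make the substitution \eqref{eq:subst} in both integrals, replace $Y$ by $RY$, and use Hua's integral
\[
\int_{\bbC^{j\times j}}\det(1+YY^*)^{-R}\,dY=\pi^{j^2}\prod_{i=1}^j\frac{(R-j-i)!}{(R-i)!},\qquad j=k,\ k+1 .
\]
The constants combine to $(k+1)^2/R^2=1/4$. Let $Z_j=\int\det(1+D/R)^{-j}d\bbP_{j,j}$. By \eqref{eq:CF} with $d=2$,
\[
\langle\delta_x,\delta_y\rangle=\frac{y-x}4\,\frac{Z_k}{Z_{k+1}}\,w(x)w(y)\;\bbE\int_{U(2)}\prod_{i\le k}\det(1+P_iU)\prod_{i>k}\det(1+P_iU^*)\,dU .
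\]
Here $P_i=\Lambda/R-(1+\Lambda/R)T_i$ with $\Lambda=\diag(x,y)$, and $T_1,\dots,T_{2k}$ are the eigenvalues of the two blocks of $T$. The expectation is with respect to $Z_k^{-1}\det(1+D/R)^{-k}d\bbP_{k,k}$.

Only $r$ of the $T_i\in[0,1]$ are non-zero. They converge in probability to the $\gamma_c$'s, as in Proposition~\ref{p:Cauchy}. Comparing \eqref{eq:L} for $m=k$ and $m=k+1$, we get $Z_{k+1}/Z_k\to\prod2g_c\gamma_c=\prod(1-\gamma_c)^2$. By Hadamard's inequality the integrand is at most $4^r(1+|x|/R)^{2k}(1+|y|/R)^{2k}$. This gives the stated bound, and
\[
\langle\delta_x,\delta_y\rangle\to\frac{y-x}4\int_{U(2)}e^{-\tr\Lambda t(U)}\det\varphi_0(U)\,dU .
\]
Now apply Weyl's integration formula, \eqref{eq:HC}, and
\begin{equation}\label{eq:tdiff}
t(u)-t(v)=\frac{(u-v)(1-uv)}{2uv}.
\end{equation}
The limit becomes the integral of $\frac12q(u,v)\varphi_0(u)\varphi_0(v)\big(e^{-xt(u)-yt(v)}-e^{-xt(v)-yt(u)}\big)$ over the unit torus. This integrand is regular at $uv=1$. Move both circles inward, or both outward. The two terms then contribute equally, which gives \eqref{eq:D}.

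For \eqref{eq:D1}, drop $w(y)$ in \eqref{eq:chichi} and put $y=-R$. The result is a non-zero constant times
\[
(1+x/R)^{1-R}\int\det(x-M)\det(1+M/R)^{1-R}\,d\mu_{k,k}.
\]
The same argument applies, now with $d=1$ in \eqref{eq:CF}.
\end{proof}

\section{Eigenvalues for finite rank non-Hermitian perturbations}\label{s:main}

We return to arbitrary $\nu\in\mathbb Z$ and $\gamma_c>0$. With $\varphi$ from \eqref{eq:phi} and $t(u)=1-\frac12(u+u^{-1})$, define the rational function $f$ and the exponential polynomial $p$ by
\[
f(t(u))=\frac1{\varphi(u)\varphi(1/u)},\qquad f(t)=\int_0^\infty p(a)e^{-at}\,da\quad(t>0).
\]
For $\zeta\in\mathfrak X$ put $e_\zeta(t)=e^{-\zeta t}$ and
\begin{equation}\label{eq:Ez}
E_\zeta(t)=\begin{cases}
e^{\zeta t}\Big(f(t)-\displaystyle\int_0^{2\zeta}p(a)e^{-at}\,da\Big),&\zeta\in(0,\infty),\\[8pt]
i\,p(\zeta+\bar\zeta)\,e^{-\bar\zeta t},&\zeta\in\bbH_+ .
\end{cases}
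\end{equation}
Let $\mathcal C$ consist of two counterclockwise circles centered at $0$, with radii $\rho_\inn<\min_c\gamma_c^{\pm1}$ and $\rho_\out>\max_c\gamma_c^{\pm1}$, where $\rho_\inn\rho_\out\ne1$.

\begin{theorem}\label{th:main}
Fix $\nu\in\mathbb Z$, ranks $r_\pm\ge0$ with $r\ge1$, and couplings $\gamma_c>0$. As $n\to\infty$, the rescaled eigenvalues \eqref{eq:zeta} of \eqref{eq:H} converge in distribution to the Pfaffian point process in $\bbH$ with kernel
\begin{equation}\label{eq:K}
K(\zeta,\zeta')=\begin{pmatrix}[e_\zeta,e_{\zeta'}]&[e_\zeta,E_{\zeta'}]\\[2pt]
[E_\zeta,e_{\zeta'}]&[E_\zeta,E_{\zeta'}]+\frac12\sgn(\zeta-\zeta')\,p(\zeta+\zeta')\end{pmatrix}.
\end{equation}
Here the last term is present only when both points are real, and
\begin{equation}\label{eq:bracket}
[a,b]=\frac14\oint_{\mathcal C}\oint_{\mathcal C}\frac{v-u}{1-uv}\,\varphi(u)\varphi(v)\,a(t(u))\,b(t(v))\,\frac{du\,dv}{(2\pi i)^2\,uv}.
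\end{equation}
\end{theorem}

\begin{remarks}
1. In particular, the real points of the limit have density $[e_x,E_x]$, and the non-real ones have density $ip(z+\bar z)[e_z,e_{\bar z}]$.

2. The theorem also holds for the non-Gaussian square matrices $X$ of Lemma~\ref{l:adm}$(iii)$, provided that $\Gamma_\pm$ are conjugated by Haar unitary matrices independent of each other and of $X$. This follows from Proposition~\ref{p:limit}.

3. The factor $\frac{v-u}{1-uv}$ also occurs in the kernel of the Pfaffian Schur process~\cite{BR}.
\end{remarks}

\begin{proof}
By Proposition~\ref{p:limit}, we need to show that $\Xi$ is Pfaffian with kernel $K$.

\emph{Step 1: reductions.} Let $\Res$ denote the sum of all residues in the $t$-plane. Let $a,b$ be meromorphic, with poles only at those of $f$. The map $t$ sends the outer circle to a counterclockwise ellipse around these poles. Therefore
\begin{equation}\label{eq:cross}
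\oint_{|v|=\rho_\out}\operatorname*{res}_{u=1/v}\frac{q(u,v)\varphi(u)\varphi(v)\,a(t(u))\,b(t(v))}{u}\,\dd v=\Res\frac{ab}f .
\end{equation}
When $\rho_\inn\rho_\out$ passes through $1$, the two mixed terms of \eqref{eq:bracket} thus change by opposite amounts. So $K$ does not depend on the radii.

The substitution $(u,v)\mapsto(1/u,1/v)$ now shows that $\varphi(u)$ and $\varphi(1/u)$ give the same $K$. Multiplying $\varphi$ by a constant gives an equivalent kernel. By Proposition~\ref{p:dual} we may therefore assume that all $\gamma_c\le1$, and then that $\nu\ge0$. Both $K$ and the law of $\Xi$ are continuous in the $\gamma_c$'s, so by Lemma~\ref{l:closed} we may assume that all $\gamma_c<1$.

Normalize $\varphi$ so that $\varphi=u^{-\nu}\varphi_0$. Then $f$ and $p$ are those of Subsection~\ref{ss:Cauchy}. By Proposition~\ref{p:Cauchy} and Lemma~\ref{l:closed}, it remains to find the limit of \eqref{eq:KN}.

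\emph{Step 2: symbols.} The symbol $\check\alpha(t)$ of a functional $\alpha$ is its value on $\zeta\mapsto e^{-t\zeta}$. Let $\alpha,\beta$ be any of $\delta_\zeta$, $\epsilon_\zeta$, $\ell_j$ with $j<\nu$. The densities $p$ and $p_\pm$ decay exponentially. So Proposition~\ref{p:avg}, Cauchy's estimates and dominated convergence give
\begin{equation}\label{eq:symb}
\langle\alpha,\beta\rangle\to\oint\!\!\oint q(u,v)\,\varphi_0(u)\varphi_0(v)\,\check\alpha(t(u))\,\check\beta(t(v))\,\dd u\,\dd v,
\end{equation}
with locally uniform bounds. Here both circles are close to the unit circle, and either $|uv|<1$ or $|uv|>1$ is allowed. The limit of $\langle\alpha,\ell_\nu\rangle$ is obtained from \eqref{eq:D1} in the same way.

We have $\check\delta_\zeta=e_\zeta$, $\check\ell_j=(-t)^jf_+$, and $\check\epsilon_z=2E_z$ for $z\in\bbH_+$. For $x>0$ let
\[
S_x^\pm(t)=\int_0^\infty p_\pm(x+a)e^{-at}\,da .
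\]
This is a rational function that vanishes at $\infty$, and $S_x^\pm-e^{xt}f_\pm$ is entire. Let $H_\pm(x,\cdot)$ be the inverse Laplace transform of $S_x^\pm f_\mp$. If $r_+,r_-\ge1$, then $H_+(x,y)$ and $H_-(x,y)$ are the integrals of $p_+(a)p_-(x+y-a)$ over $x<a<x+y$ and over $0<a<y$. If $r_\mp=0$, then $H_\pm=p(x+y)$ and $H_\mp=0$. In all cases
\begin{align}
\calE(x,y)&=2\cdot\mathbf 1_{y>x}\,p(x+y)-H_+(x,y)-H_-(x,y)\notag\\
&=\sgn(y-x)\,p(x+y)-H_+(x,y)+H_+(y,x)\label{eq:EH}
\end{align}
for $x\ne y$. Since $E_x(t)=\int_x^\infty p(x+y)e^{-yt}dy$, the first line gives
\begin{equation}\label{eq:split}
\check\epsilon_x=(E_x-S_x^+f_-)+(E_x-S_x^-f_+).
\end{equation}

\emph{Step 3: moving the contours.} Choose $\rho_\inn\rho_\out>1$. Write $a^\inn$ and $a^\out$ for integration against $\varphi_0(u)a(t(u))\,\dd u$ over the inner and outer circle. Write $q(\cdot,\cdot)$ for the result of applying two such functionals to $q(u,v)$.

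The function $E_x-e^{xt}f$ is entire, and $1/f_\pm$ are polynomials. So the first summand in \eqref{eq:split} is $f_-$ times an entire function. The second summand, and each of the other symbols, is $f_+$ times an entire function. By \eqref{eq:WH}, we can move the contour of the first summand in \eqref{eq:symb} to the inner circle, and all other contours to the outer one. We never cross $uv=1$, because we may start on either side of it. Thus $\epsilon_x$ is represented by
\[
\mathbf E_x-(S_x^+f_-)^\inn-(S_x^-f_+)^\out,\qquad\text{where }\ \mathbf E_x=E_x^\inn+E_x^\out .
\]

The function $\varphi_0S_x^-f_+$ is analytic outside the outer circle and vanishes at $\infty$. So the last term contributes nothing to any pairing. Likewise $\varphi_0S_x^+f_-$ is analytic inside the inner circle and vanishes at $0$. So the middle term pairs to zero with $\ell_\nu$ and with every $b^\inn$. Against $b^\out$ only the pole $u=1/v$ contributes, and \eqref{eq:cross} gives
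\[
q\big((S_x^+f_-)^\inn,b^\out\big)=\Res\frac{S_x^+\,b}{f_+}=
\begin{cases}0,&b\text{ entire},\\(-1)^jp_+^{(j)}(x),&b=(-t)^jf_+,\\H_+(x,y),&b=E_y .\end{cases}
\]
Here we used that $S_x^+/f_+$ is a polynomial. Together with \eqref{eq:EH}, this yields
\begin{align*}
\langle\epsilon_x,\delta_\zeta\rangle&\to q(\mathbf E_x,e_\zeta^\out),\\
\epsilon_x^j+\langle\epsilon_x,\ell_j\rangle&\to q(\mathbf E_x,\mathbf l_j),\\
\langle\epsilon_x,\epsilon_y\rangle-\calE(x,y)&\to q(\mathbf E_x,\mathbf E_y)+\sgn(x-y)\,p(x+y),
\end{align*}
where $\mathbf l_j=((-t)^jf_+)^\out$ for $j<\nu$, and $\mathbf l_\nu$ is evaluation at $1$.

\emph{Step 4: the zero modes.} By Step 3, the sum in \eqref{eq:border} has the effect of replacing $q(u,v)$ by
\begin{equation}\label{eq:Schur}
q(u,v)+\sum_{i,j<\nu'}q(u,\mathbf l_i)\,(Q_\infty^{-1})_{ij}\,q(v,\mathbf l_j),\qquad Q_\infty=[q(\mathbf l_i,\mathbf l_j)],
\end{equation}
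provided that $Q_\infty$ is invertible. This expression depends only on the span of the $\mathbf l_j$. For $|uv|>1$, $q$ is analytic in $1/u$ and $1/v$. By \eqref{eq:WH}, $\mathbf l_0,\dots,\mathbf l_{\nu-1}$ are invertible triangular combinations of the first $\nu$ Taylor coefficients at $\infty$. These coefficients are limits of divided differences, in the variable $1/w$, at points $w_1,\dots,w_\nu\to\infty$.

We now use Schur's Pfaffian identity (see \cite{Ste}): for an even number of points,
\[
\Pf[2q(u_i,u_j)]=\prod_{i<j}2q(u_i,u_j).
\]
Since $2q(w_i,w_j)\sim w_j^{-1}-w_i^{-1}$ and $2q(w,1)=1$, it shows that $\Pf Q_\infty\ne0$. With evaluations at the $w_j$ in place of the $\mathbf l_j$, $j<\nu$, the expression \eqref{eq:Schur} is a quotient of two such Pfaffians. It equals $q(u,v)\prod_j4q(u,w_j)q(v,w_j)$. As $2q(u,\infty)=-1/u$, we conclude that \eqref{eq:Schur} equals $q(u,v)(uv)^{-\nu}$. In other words, $\varphi_0$ is replaced by $\varphi$.

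Finally, $e_\zeta b/f$ is entire for $b=e_{\zeta'}$ and for $b=E_{\zeta'}$. By \eqref{eq:cross} we may therefore replace $e_\zeta^\out$ by $\frac12(e_\zeta^\inn+e_\zeta^\out)$. So \eqref{eq:KN} converges to
\[
\begin{pmatrix}\frac12[e_\zeta,e_{\zeta'}]&[e_\zeta,E_{\zeta'}]\\[2pt]
[E_\zeta,e_{\zeta'}]&2[E_\zeta,E_{\zeta'}]+\sgn(\zeta-\zeta')\,p(\zeta+\zeta')\end{pmatrix},
\]
which is equivalent to \eqref{eq:K}.
\end{proof}

\section{Purely imaginary eigenvalues}\label{s:count}

\begin{theorem}\label{th:count}
Let $\nu=0$ and $0<\gamma_c<1$. Let $\calN$ be the mean number of real points of the limiting process in Theorem~\ref{th:main}.
\begin{enumerate}[$(i)$]
\item With $u=e^{i\theta}$ and $v=e^{i\theta'}$,
\begin{equation}\label{eq:count}
\calN=\frac1{2\pi^2}\int_{-\pi}^{\pi}\!\int_{-\pi}^{\pi}\frac{1-\Re\Theta(u,v)}{|1-uv|^2}\,d\theta\,d\theta',
\end{equation}
where
\[
\Theta(u,v)=\varphi(u)\varphi(v)\prod_c\frac{2}{|1-\gamma_cu|^2+|1-\gamma_cv|^2}.
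\]
\item Let all $\gamma_c$ equal a fixed $\gamma\in(0,1)$, and let $r\to\infty$. Then
\[
\calN=\frac2\pi\,|r_+-r_-|\arcsin\gamma+O(\sqrt r).
\]
If $r_+=r_-$, then
\[
\calN\sim\sqrt{\frac{2r}{\pi^3}}\,\log\frac{1+\gamma}{1-\gamma}.
\]
\end{enumerate}
\end{theorem}

\begin{remarks}
1. For $\Gamma_-=0$, the purely imaginary eigenvalues of \eqref{eq:H} are the overdamped modes of the system $\ddot x+\Gamma_+\dot x+XX^*x=0$.

2. A square root law with the same logarithm was conjectured in \cite{Mi} for superconducting quantum dots. These belong to another symmetry class, which is not covered here.
\end{remarks}

\begin{proof}
$(i)$ Normalize $\varphi=\varphi_0$. Then $\Theta(u,v)=\varphi_0(u)\varphi_0(v)f\big(\frac{t(u)+t(v)}2\big)$, which is analytic near the unit torus. The density of real points is the limit of $\langle\delta_x,\epsilon_x\rangle$. So $\calN$ is the integral of $\calE(x,y)$ against the right-hand side of \eqref{eq:D}.

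By Step 1 of the proof of Theorem~\ref{th:joint}, integrating against $\calE$ means the following. Put $x,y=\frac12(A_{11}+B_{11})\mp a$, integrate against $\sgn(a)\,da$ over $|a|<\frac12|A_{11}-B_{11}|$, and average. This gives
\[
\iint\calE(x,y)\,e^{-sx-ty}\,dx\,dy=\frac{f_+(s)f_-(t)+f_+(t)f_-(s)-2f\big(\frac{s+t}2\big)}{s-t}.
\]
By \eqref{eq:tdiff}, $q(u,v)/(t(u)-t(v))=-uv/(1-uv)^2$. This kernel vanishes when $u$ or $v$ is $0$ or $\infty$. By \eqref{eq:WH}, the first two terms of the numerator therefore integrate to zero. So does a constant multiple of the kernel. Hence
\[
\calN=\oint\!\!\oint\frac{-uv}{(1-uv)^2}\,\big(2-2\Theta(u,v)\big)\,\dd u\,\dd v,
\]
both for $|uv|<1$ and for $|uv|>1$. Invert the variables in one of these two formulas and average them. The last factor becomes $2-\Theta(u,v)-\Theta(1/u,1/v)$. On the torus this is $2-2\Re\Theta\ge0$. It vanishes at $uv=1$, hence to second order. We can thus move to the torus, and \eqref{eq:count} follows.

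$(ii)$ Write $\log(1-\gamma e^{i\theta})=\chi(\theta)+i\psi(\theta)$ and $\theta'=\varepsilon-\theta$. Then
\[
\Theta=\frac{\exp\big(i(r_+-r_-)(\psi(\theta)-\psi(\theta-\varepsilon))\big)}{\cosh^r\big(\chi(\theta)-\chi(\theta-\varepsilon)\big)},\qquad|1-uv|^2=4\sin^2\frac\varepsilon2 .
\]
So $\Re\Theta=\cos\big((r_+-r_-)\psi'(\theta)\varepsilon\big)+O(\min(1,r\varepsilon^2))$. The integral over $\varepsilon$ in \eqref{eq:count} is therefore $\pi|r_+-r_-|\,|\psi'(\theta)|+O(\sqrt r)$. The total variation of $\psi$ is $4\arcsin\gamma$, which gives the first claim.

If $r_+=r_-$, then $0\le1-\Theta\le\min(1,Cr\varepsilon^2)$. Substitute $\varepsilon=y/\sqrt r$. By dominated convergence,
\[
\frac{\calN}{\sqrt r}\to\frac1{2\pi^2}\int_{-\pi}^\pi\!\int_\bbR\frac{1-e^{-\chi'(\theta)^2y^2/2}}{y^2}\,dy\,d\theta=\frac{\sqrt{2\pi}}{2\pi^2}\int_{-\pi}^\pi|\chi'(\theta)|\,d\theta .
\]
The last integral equals $2\log\frac{1+\gamma}{1-\gamma}$.
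\end{proof}

\section{Zeros for power series with GUE coefficients}\label{s:series}

\begin{theorem}\label{th:series}
Let $r\ge1$, and let $G_0,G_1,\dots$ be independent $r\times r$ GUE matrices. Map the zeros of $\det\sum_{k\ge0}G_kz^k$ from the unit disk to $\bbH$ by $\zeta=(1-z)/(1+z)$. The resulting point process is Pfaffian. Its kernel is given by \eqref{eq:Ez} and \eqref{eq:K}, with
\[
f(t)=(2t)^{-r},\qquad p(a)=\frac{a^{r-1}}{2^r(r-1)!},
\]
and with \eqref{eq:bracket} replaced by
\begin{equation}\label{eq:bracket2}
[a,b]=\frac14\int_{\mathcal L}\int_{\mathcal L}\frac{w-w'}{w+w'}\,(ww')^r\,a\Big(-\frac{w^2}2\Big)\,b\Big(-\frac{w'^2}2\Big)\frac{dw\,dw'}{(2\pi i)^2}.
\end{equation}
Here $\mathcal L$ consists of the lines $-1+i\bbR$ and $2+i\bbR$, both oriented upward.
\end{theorem}

\begin{remarks}
1. For $r=1$ the formula gives $[e_x,E_x]=1/(2\pi x)$. In the variable $z$ this is Kac's density $1/(\pi(1-z^2))$ of real zeros.

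2. In particular, for every $r$, the points $z\in(-1,1)$ at which an eigenvalue of the Hermitian matrix $\sum G_kz^k$ vanishes form a Pfaffian point process.
\end{remarks}

\begin{proof}
Take $\nu=0$, $r_-=0$ and all $\gamma_c=1$. Then $\varphi(u)=(1-u)^r$, the functions $f$ and $p$ are as stated, and $\Xi$ is the zero set of $\det(\bfm(\zeta)-1)$. We find the limit of $\Xi/L$ as $L\to\infty$ in two ways.

\emph{Step 1: the function.} Let $F_\zeta(\lambda)=2\zeta/(\zeta^2+\lambda^2)$. By \eqref{eq:m},
\begin{equation}\label{eq:CLT}
\sqrt L\,\big(\bfm(L\zeta)-1\big)=\frac1{\sqrt L}\sum_jF_\zeta\Big(\frac{\lambda_j}L\Big)(a_ja_j^*-1)+\sqrt L\Big(\frac1L\sum_jF_\zeta\Big(\frac{\lambda_j}L\Big)-1\Big).
\end{equation}
The number of $\lambda_j\le x$ has mean $x/\pi+O(1)$ and variance $O(\log(2+x))$; see \cite{Cha}. Integration by parts then gives
\[
\bbE\,\Big|\frac1L\sum_jF\Big(\frac{\lambda_j}L\Big)-\frac1\pi\int_0^\infty F\Big|=O\Big(\frac{\log L}L\Big)
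\]
for $F=F_\zeta$ and for $F=F_\zeta F_{\zeta'}$, locally uniformly in $\bbH$. In these two cases $\frac1\pi\int_0^\infty F$ equals $1$ and $2/(\zeta+\zeta')$. So the second term in \eqref{eq:CLT} tends to zero.

The matrices $a_ja_j^*-1$ are i.i.d., Hermitian and centered. They have the covariance of a GUE matrix normalized by $\bbE|G_{ab}|^2=1$, a normalization we may assume. Apply Lindeberg's theorem conditionally on $(\lambda_j)$. The finite dimensional distributions of \eqref{eq:CLT} converge to those of a centered Gaussian function $\mathcal G$ with
\[
\mathcal G(\bar\zeta)=\mathcal G(\zeta)^*,\qquad\bbE\,\mathcal G_{ab}(\zeta)\mathcal G_{cd}(\zeta')=\frac{2\,\delta_{ad}\delta_{bc}}{\zeta+\zeta'} .
\]
The first absolute moments of \eqref{eq:CLT} are locally bounded, so the convergence holds in the space of analytic functions. Since $1-zz'=2(\zeta+\zeta')/((1+\zeta)(1+\zeta'))$, the function $\mathcal G$ has the law of $\frac2{1+\zeta}\sum G_kz^k$. Its determinant is not identically zero, because $\det G_0\ne0$. By Hurwitz's theorem, $\Xi/L$ converges to the process in the statement.

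\emph{Step 2: the kernel.} We have $e_{L\zeta}(t)=e_\zeta(Lt)$. Also $E_{L\zeta}(t)=L^rE_\zeta(Lt)$ for real $\zeta$, and $E_{L\zeta}(t)=L^{r-1}E_\zeta(Lt)$ otherwise. The rescaling contributes a Jacobian $L$ for each real point and $L^2$ for each non-real one. So by Theorem~\ref{th:main}, $\Xi/L$ is Pfaffian with the kernel \eqref{eq:K} in which $[a,b]$ is replaced by $L^{r+1}[a(L\,\cdot),b(L\,\cdot)]$.

Choose $\rho_\inn=e^{-1/\sqrt L}$ and $\rho_\out=e^{2/\sqrt L}$. Substitute $u=e^{w/\sqrt L}$ and $v=e^{w'/\sqrt L}$, where $w,w'\in\mathcal L$ have imaginary parts in $[-\pi\sqrt L,\pi\sqrt L]$. Then
\[
Lt(u)\to-\frac{w^2}2,\qquad L^r\varphi(u)\varphi(v)\to(ww')^r,\qquad\frac{v-u}{1-uv}\to\frac{w-w'}{w+w'} .
\]
On these contours $\sqrt L\,|1-u|$ is comparable to $|w|$, and both $\sqrt L\,|1-uv|$ and $L|t(u)|$ are bounded below. Moreover
\[
\Re Lt(u)\ge c\,(\Im w)^2-C,\qquad|\Im Lt(u)|\le C\,|\Im w| .
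\]
For $x>0$, $E_x(t)$ is $e^{-xt}$ times a polynomial in $1/t$. So the integrands have a Gaussian majorant, locally uniformly in $\zeta,\zeta'\in\bbH$, and the brackets converge to \eqref{eq:bracket2}. Lemma~\ref{l:closed} completes the proof.
\end{proof}

\end{document}
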